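\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\D}{\mathcal{D}}

\title{A Short Proof of Consensus in Multi-Agent Systems with Multiplicative Measurement Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the consensus theorems of Ni and Li for integrator agents whose measurement noises are proportional to their relative states. The network is either a fixed digraph with a spanning tree, or it switches, with a dwell time, among balanced digraphs that jointly contain a spanning tree over successive intervals of bounded length. In each case one pointwise Lyapunov inequality yields mean square and almost sure consensus together, for the whole range of gains obtained by Ni and Li. For fixed topology their convergence rate is recovered. For switching topology the inequality is obtained by letting each edge fade exponentially in the Lyapunov function after it leaves the network. This replaces an argument by contradiction and shows that the mean square convergence is exponential in this case too.
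\end{abstract}

\section{Introduction}

The consensus problem asks whether agents that observe only their neighbors can be steered to a common state. For exact measurements, the basic answers for fixed and switching networks are in \cite{JLM,OM,RB}. When the measurements carry additive noises, a decreasing gain is used to suppress them \cite{HM,LZ}.

Ni and Li \cite{NL} took the noise intensity on each link to be proportional to the distance between the two agents, and found that a small constant gain is then enough. Their main results are mean square and strong (almost sure) consensus for a fixed digraph with a spanning tree \cite[Theorems 3.1 and 3.2]{NL}, and for jointly connected balanced digraphs switching with a dwell time \cite[Theorem 4.1]{NL}. Their proofs use moment estimates and a differential inequality for the expected error. Almost sure convergence is obtained separately, from the semimartingale convergence theorem and a subsequence argument. The switching case also uses a splitting into active and isolated nodes, a comparison of quadratic forms, and an argument by contradiction that gives no rate.

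Several later works are close to ours. Li, Wu and Zhang \cite{LWZ} treat general noise intensities on fixed undirected graphs, with mean square and almost sure rates. Zong, Li and Zhang combine additive and multiplicative noises under fixed and time-varying topologies \cite{ZLZ1}. They also show that exponential decay of the relative states implies convergence of the states \cite{ZLZ2}. For noise-free networks with symmetric, persistently exciting weights, Bonnet and Flayac \cite{BF} build a strict Lyapunov function from a double time integral of the Laplacian.

In this paper all three theorems of \cite{NL} are derived from one lemma, which treats both kinds of convergence at once and needs only a pointwise inequality. The difficulty under switching is that the consensus error is dissipated only along the edges present at the moment, and these need not connect the agents. We therefore add to the error a second sum of squares, in which each edge keeps a weight that fades after the edge disappears. The weighted graph is uniformly connected at every instant, so the switching network can be handled exactly like a fixed one. None of the auxiliary steps listed above is needed, except that the comparison of quadratic forms survives as the Cauchy--Schwarz inequality along a path. The switching theorem also gains an explicit exponential rate.

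The following ingredients are not ours. The drift computations (\ref{fixed}) and (\ref{DU}) come from \cite{NL}; they produce the bounds on the gain, and we derive them in full. Lemma \ref{main} is a form of the principle in \cite{ZLZ2}, proved by the classical supermartingale method \cite{K}. Making a weak Lyapunov function strict by adding a time average of the excitation is a known deterministic technique \cite{BF,LPPT,MM}. Our contribution is a form of it in which each weight solves a scalar first-order equation and the noise adds only one term to a constant.

Section 2 sets up the model. Sections 3 and 4 treat fixed and switching topologies. Section 5 contains two examples, and Section 6 concludes.

\section{Problem formulation}

There are $N\geq2$ agents with dynamics $\dot x_i=u_i$ and a given initial state $x(0)\in\mathbb{R}^N$. The network is a digraph $G(t)$ without loops, which is a deterministic measurable function of $t$. Put $a_{ji}(t)=1$ if $(j,i)$ is an edge of $G(t)$, that is, if $j$ is a neighbor of $i$, and put $a_{ji}(t)=0$ otherwise. The Laplacian is defined by $(L(t)x)_i=\sum_ja_{ji}(t)(x_i-x_j)$. A digraph \emph{contains a spanning tree} if some node, the root, has a directed path to every other node. It is \emph{balanced} if each node has equal in-degree and out-degree, or equivalently $1_N^\top L=0$, where $1_N$ is the vector of ones.

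Agent $i$ receives $y_{ji}=x_j+\sigma_{ji}|x_j-x_i|\xi_{ji}$ from its neighbor $j$. Here $\sigma_{ji}\geq0$, and the $\xi_{ji}$ are independent standard white noises. The protocol with gain $a>0$ is
\begin{equation}\label{protocol}
u_i=a\sum_ja_{ji}(y_{ji}-x_i).
\end{equation}
With independent Brownian motions $W_{ji}$, the closed loop is the It\^o system
\[
dx_i=b_i\,dt+a\sum_ja_{ji}\sigma_{ji}|x_j-x_i|\,dW_{ji},\qquad b=-aL(t)x .
\]
Its coefficients are uniformly Lipschitz in $x$ and vanish at $0$, so it has a unique global solution. Different agents have zero covariation, and
\[
d\langle x_i\rangle=q_i\,dt,\qquad q_i=a^2\sum_ja_{ji}\sigma_{ji}^2(x_j-x_i)^2 .
\]

Let $\sigma=\max_{i,j}\sigma_{ji}$, and define the total error and the error on the current edges by
\[
U=\sum_{i<j}(x_j-x_i)^2=x^\top(NI_N-1_N1_N^\top)x,\qquad
P=\sum_{i\neq j}a_{ji}(x_j-x_i)^2\leq 2U .
\]
The Cauchy--Schwarz inequality and the definition of $q_i$ give
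\begin{equation}\label{bq}
|b|^2\leq Na^2P,\qquad \sum_iq_i\leq a^2\sigma^2P .
\end{equation}
For an It\^o process $V$, write $\D V$ for its drift, the coefficient of $dt$ in $dV$. Relations between drifts are meant for almost every $t$. For a constant symmetric matrix $K$, It\^o's formula reads
\begin{equation}\label{ito}
\D(x^\top Kx)=2x^\top Kb+\sum_iK_{ii}q_i .
\end{equation}

\begin{definition}
The agents \emph{reach consensus with rate $\gamma>0$} if, for every $x(0)$, there is a square integrable random variable $x^*$ such that
\[
x_i(t)\to x^*\ \text{a.s.}\quad\text{and}\quad E|x_i(t)-x^*|^2=O(e^{-\gamma t}),\qquad i=1,\dots,N.
\]
The consensus is an \emph{unbiased average consensus} if also $Ex^*=\frac1N\sum_ix_i(0)$.
\end{definition}

This includes both the mean square consensus and the strong consensus of \cite{NL}. Besides It\^o's formula, we use two textbook facts about a continuous local martingale $Y$ with deterministic $Y(0)$; see \cite[Chapters II and IV]{RY}.

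\medskip
(P1). If $Y\geq0$, then $EY(t)\leq Y(0)$, and $Y(t)$ has a finite limit a.s.

(P2). If $E\langle Y\rangle_\infty<\infty$, then $Y(t)$ converges a.s.\ and in mean square. The limit satisfies $EY(\infty)=Y(0)$ and $E|Y(\infty)-Y(t)|^2=E(\langle Y\rangle_\infty-\langle Y\rangle_t)$.

\section{Networks with Fixed Topology}

We begin with the lemma that serves both cases. In it, $G(t)$ may depend on $t$.

\begin{lemma}\label{main}
Let $\pi$ be a row vector with $\pi1_N=1$ and $\pi L(t)=0$ for all $t$. Suppose that for every $x(0)$ there is an It\^o process $V$, with $V(0)$ deterministic, such that
\[
U\leq cV,\qquad \D V\leq-\gamma V,
\]
where $c,\gamma>0$ are constants. Then the agents reach consensus with rate $\gamma$, and $Ex^*=\pi x(0)$.
\end{lemma}

\begin{proof}
The drift of $e^{\gamma t}V$ is nonpositive. Deleting it leaves a local martingale $Y\geq e^{\gamma t}V\geq0$ with $Y(0)=V(0)$. Since $U\leq ce^{-\gamma t}Y$, (P1) gives
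\begin{equation}\label{decay}
U(t)\to0\ \text{a.s.},\qquad EU(t)=O(e^{-\gamma t}).
\end{equation}
As $\pi b=0$, the process $\pi x$ is a local martingale. Its quadratic variation has density $\sum_i\pi_i^2q_i\leq2a^2\sigma^2|\pi|^2U$. By (\ref{decay}) and (P2), it converges a.s.\ to a square integrable $x^*$, with $Ex^*=\pi x(0)$ and $E|\pi x(t)-x^*|^2=O(e^{-\gamma t})$. Finally,
\[
|x_i-\pi x|^2=\Big|\sum_j\pi_j(x_i-x_j)\Big|^2\leq|\pi|^2U,
\]
so (\ref{decay}) transfers both kinds of convergence from $\pi x$ to $x_i$.
\end{proof}

For the rest of this section we assume the following.

\medskip
(\textbf{A1}). $G(t)\equiv G$, and $G$ contains a spanning tree.
\medskip

The constants in the theorem refer to a standard decomposition: there is a nonsingular matrix $\Phi=(1_N,\Phi_2)$ such that
\begin{equation}\label{Phi}
\Phi^{-1}(-L)\Phi=\begin{pmatrix}0&0\\0&\widetilde L\end{pmatrix},\qquad \widetilde L\ \text{Hurwitz}.
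\end{equation}
For completeness, here is the reason. By Gershgorin's theorem, the nonzero eigenvalues of $-L$ have negative real parts. The matrices $e^{-Lt}$, $t\geq0$, are stochastic and hence bounded, so the eigenvalue $0$ is semisimple. If $Lv=0$, the largest and the smallest value of $v$ each pass from a node to its neighbors, and so to the root; hence $v$ is constant. Thus any basis of the range of $L$ can serve as the columns of $\Phi_2$.

Fix any $\Phi$ as in (\ref{Phi}). Let $\pi$ be the first row of $\Phi^{-1}$, let $\Psi_2$ consist of its other rows, and let $\phi_i$ be the $i$th row of $\Phi_2$. Let $Q>0$ solve $Q\widetilde L+\widetilde L^\top Q=-I_{N-1}$, and put
\[
K=\Psi_2^\top Q\Psi_2,\qquad c_1=\sum_{i,j}K_{ii}\,a_{ji}\sigma_{ji}^2|\phi_j-\phi_i|^2,\qquad \bar a=1/c_1 .
\]
Here and below, $1/0=\infty$. The next statement combines Theorems 3.1 and 3.2 of \cite{NL}, with the same constants.

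\begin{theorem}\label{thm-fixed}
If (A1) holds and $0<a<\bar a$, then under (\ref{protocol}) the agents reach consensus with rate $\gamma_1=a(1-a/\bar a)/\lambda_{\max}(Q)$, and $Ex^*=\pi x(0)$.
\end{theorem}

\begin{proof}
Let $z=\Psi_2x$ and $V=x^\top Kx=z^\top Qz$. From $x=(\pi x)1_N+\Phi_2z$ we get $x_j-x_i=(\phi_j-\phi_i)z$, so $U\leq cV$ for some $c>0$. By (\ref{Phi}), $\pi1_N=1$, $\pi L=0$ and $\Psi_2b=a\widetilde Lz$. Since $K_{ii}\geq0$, (\ref{ito}) gives
\begin{equation}\label{fixed}
\D V=2az^\top Q\widetilde Lz+\sum_iK_{ii}q_i\leq-(a-c_1a^2)|z|^2\leq-\gamma_1V .
\end{equation}
Apply Lemma \ref{main}.
\end{proof}

\begin{corollary}
If, in Theorem \ref{thm-fixed}, $G$ is also balanced, then the consensus is an unbiased average consensus.
\end{corollary}

\begin{proof}
Apply Lemma \ref{main} with the same $V$ and the row vector $\frac1N1_N^\top$.
\end{proof}

\section{Networks with Switching Topology}

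Now let $G(t)$ vary, subject to the following assumption.

\medskip
(\textbf{A2}). There are constants $0<\tau\leq T$ and times $0=t_0<t_1<\cdots\to\infty$ with $t_{k+1}-t_k\leq T$ and the following property. For each $k\geq1$, the edges that are present for a total time of at least $\tau$ during $[t_k,t_{k+1})$ contain a spanning tree.
\medskip

In \cite{NL}, each $[t_k,t_{k+1})$ is divided into pieces on which $G(t)$ is constant, each piece lasts at least a fixed dwell time, and the union of the digraphs contains a spanning tree. This implies (A2), with $\tau$ the dwell time. (The dwell time condition is printed there with a maximum where a minimum is meant and used. Example \ref{ex2} shows that the theorem would be false with the maximum.)

For $i\neq j$, define the fading weight
\begin{equation}\label{w}
w_{ji}(t)=e^{-t/T}+\frac1T\int_0^te^{-(t-s)/T}a_{ji}(s)\,ds .
\end{equation}
Then $0<w_{ji}\leq1$ and $\dot w_{ji}=(a_{ji}-w_{ji})/T$. Replacing $a_{ji}$ by $w_{ji}$ in $P$ gives
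\[
R=\sum_{i\neq j}w_{ji}(x_j-x_i)^2 .
\]
Unlike $P$, this sum controls the total error at every instant.

\begin{lemma}\label{tree}
Under (A2), $U\leq c_2R$ for all $t\geq0$, where $c_2=e^2N^3T/\tau$.
\end{lemma}

\begin{proof}
At each time $t$, some spanning tree has all its weights at least $\mu=e^{-2}\tau/T$. For $t\leq2T$, any tree will do, by the first term in (\ref{w}). For $t>2T$, choose $k\geq1$ with $t_{k+1}\leq t<t_{k+2}$. Then $[t_k,t_{k+1})\subset[t-2T,t]$, and the tree given by (A2) will do, by the second term.

Ignoring directions, any two agents $i,j$ are joined by a path of fewer than $N$ edges of this tree. The Cauchy--Schwarz inequality gives $(x_j-x_i)^2\leq NR/\mu$. Now sum over $i<j$.
\end{proof}

The next statement contains Theorem 4.1 of \cite{NL} and adds a rate.

\begin{theorem}\label{thm-switch}
Suppose that (A2) holds, that every $G(t)$ is balanced, and that $0<a<\frac{N}{(N-1)\sigma^2}$. Then under (\ref{protocol}) the agents reach consensus with a rate $\gamma_2>0$ that depends only on $N,a,\sigma,T,\tau$.
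\end{theorem}

\begin{proof}
Balance gives $1_N^\top b=0$ and $\sum_{i,j}a_{ji}(x_j^2-x_i^2)=0$. Hence
\[
2x^\top b=a\sum_{i,j}a_{ji}\big(x_j^2-x_i^2-(x_j-x_i)^2\big)=-aP .
\]
By (\ref{ito}) and (\ref{bq}),
\begin{equation}\label{DU}
\D U=-NaP+(N-1)\sum_iq_i\leq-\kappa P,\qquad \kappa=Na-(N-1)a^2\sigma^2>0 .
\end{equation}

For $i\neq j$, use (\ref{bq}) together with $2uv\leq u^2/(2T)+2Tv^2$ and $(b_j-b_i)^2\leq2|b|^2$ to get
\[
\D(x_j-x_i)^2=2(x_j-x_i)(b_j-b_i)+q_i+q_j\leq\frac{(x_j-x_i)^2}{2T}+a^2(4NT+\sigma^2)P .
\]
Multiply by $w_{ji}\in(0,1]$ and sum. The derivatives of the weights contribute a further $(P-R)/T$ to $\D R$, so
\begin{equation}\label{DR}
\D R\leq-\frac{R}{2T}+BP,\qquad B=\frac1T+N^2a^2(4NT+\sigma^2).
\end{equation}

Take $V=BU+\kappa R$. The terms in $P$ from (\ref{DU}) and (\ref{DR}) cancel, and Lemma \ref{tree} gives $BU\leq V\leq(Bc_2+\kappa)R$. Therefore
\[
\D V\leq-\frac{\kappa R}{2T}\leq-\gamma_2V,\qquad \gamma_2=\frac{\kappa}{2T(Bc_2+\kappa)} .
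\]
Apply Lemma \ref{main} with $\pi=\frac1N1_N^\top$.
\end{proof}

\begin{corollary}
The consensus in Theorem \ref{thm-switch} is an unbiased average consensus.
\end{corollary}

\begin{proof}
The same application of Lemma \ref{main} gives $Ex^*=\frac1N1_N^\top x(0)$.
\end{proof}

\begin{remark}
The argument by contradiction in \cite{NL} singles out one digraph whose expected edge error stays bounded away from zero, and takes that digraph to occur in every interval $[t_k,t_{k+1})$. Joint connectivity alone does not ensure such recurrence. The proof above does not need it, since the tree in Lemma \ref{tree} may change with $t$.
\end{remark}

\section{Examples}

Both examples have two agents, so that $U=(x_2-x_1)^2$ and $EU$ can be computed exactly. Neither is used in the proofs.

\begin{example}
Let $G$ have the single edge $(1,2)$, with $\sigma_{12}=\sigma>0$. Taking $\Phi_2=(0,1)^\top$ gives $\Psi_2=(-1,1)$, $\widetilde L=-1$ and $Q=\frac12$. Thus $\bar a=2/\sigma^2$ and $\gamma_1=2a-a^2\sigma^2$. By (\ref{ito}), $\D U=-(2a-a^2\sigma^2)U$, so
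\[
EU(t)=U(0)e^{-(2a-a^2\sigma^2)t}.
\]
For this network, neither the range of gains nor the rate in Theorem \ref{thm-fixed} can be improved.
\end{example}

\begin{example}\label{ex2}
Let $\sigma_{12}=\sigma_{21}=\sigma$. For $k=0,1,\dots$, let both edges be present on $[k,k+2^{-k-1})$ and absent on the rest of $[k,k+1)$. All the digraphs are balanced, their union over $[k,k+1)$ contains a spanning tree, and the longer piece of each interval lasts at least $\frac12$. Here $\D U=-2\kappa a_{12}(t)U$, with $\kappa$ as in (\ref{DU}). The edges are present for a total time of $1$, so $EU(t)\to e^{-2\kappa}U(0)$. Mean square consensus fails whenever $x_1(0)\neq x_2(0)$. Hence the lower bound $\tau$ in (A2) cannot simply be dropped.
\end{example}

\section{Conclusion}

The mean square, strong and average consensus theorems of \cite{NL} all follow from the inequality $\D V\leq-\gamma V$ for a quadratic form $V$ in the relative states. For balanced switching networks satisfying (A2), fading edge weights supply such a form, and with it an exponential rate. Lemma \ref{tree} and inequality (\ref{DR}) do not use balance. An extension to unbalanced switching networks, which we have not treated, would need substitutes for (\ref{DU}) and for the common vector $\pi$.

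\begin{thebibliography}{99}

\bibitem{BF} B. Bonnet and \'E. Flayac, Consensus and flocking under communication failures for a class of Cucker--Smale systems, \emph{Systems Control Lett.} 152 (2021); arXiv:1904.01368.

\bibitem{HM} M. Huang and J. H. Manton, Coordination and consensus of networked agents with noisy measurements: stochastic algorithms and asymptotic behavior, \emph{SIAM J. Control Optim.} 48 (2009).

\bibitem{JLM} A. Jadbabaie, J. Lin and A. S. Morse, Coordination of groups of mobile autonomous agents using nearest neighbor rules, \emph{IEEE Trans. Automat. Control} 48 (2003).

\bibitem{K} R. Khasminskii, \emph{Stochastic Stability of Differential Equations}, 2nd ed., Springer, 2012.

\bibitem{LWZ} T. Li, F. Wu and J.-F. Zhang, Multi-agent consensus with relative-state-dependent measurement noises, \emph{IEEE Trans. Automat. Control} 59 (2014); arXiv:1306.5044.

\bibitem{LZ} T. Li and J.-F. Zhang, Mean square average-consensus under measurement noises and fixed topologies: necessary and sufficient conditions, \emph{Automatica} 45 (2009).

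\bibitem{LPPT} A. Lor\'{\i}a, E. Panteley, D. Popovi\'c and A. R. Teel, A nested Matrosov theorem and persistency of excitation for uniform convergence in stable nonautonomous systems, \emph{IEEE Trans. Automat. Control} 50 (2005).

\bibitem{MM} M. Malisoff and F. Mazenc, \emph{Constructions of Strict Lyapunov Functions}, Springer, 2009.

\bibitem{NL} Y.-H. Ni and X. Li, Consensus seeking in multi-agent systems with multiplicative measurement noises, \emph{Systems Control Lett.} 62 (2013); arXiv:1302.6685. Theorem numbers and comments refer to the arXiv version.

\bibitem{OM} R. Olfati-Saber and R. M. Murray, Consensus problems in networks of agents with switching topology and time-delays, \emph{IEEE Trans. Automat. Control} 49 (2004).

\bibitem{RB} W. Ren and R. W. Beard, Consensus seeking in multiagent systems under dynamically changing interaction topologies, \emph{IEEE Trans. Automat. Control} 50 (2005).

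\bibitem{RY} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.

\bibitem{ZLZ1} X. Zong, T. Li and J.-F. Zhang, Consensus conditions of continuous-time multi-agent systems with additive and multiplicative measurement noises, \emph{SIAM J. Control Optim.} 56 (2018).

\bibitem{ZLZ2} X. Zong, T. Li and J.-F. Zhang, Consensus conditions of continuous-time multi-agent systems with time-delays and measurement noises, \emph{Automatica} 99 (2019); arXiv:1602.00069.

\end{thebibliography}

\end{document}
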